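# Analyzing the VaR Bellman Operator with Threshold Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Delage (2026) base their risk-averse actor-critic method on a Bellman operator for static Value-at-risk (VaR). Their main theoretical result is that the smoothed operator is a contraction and that the unsmoothed operator has the optimal quantile value as its unique fixed point. The known proof passes through a max-min decomposition of VaR, a finite-horizon nested Bellman equation, a limit in the horizon, and the elicitability of quantiles. We give a short, self-contained proof that uses none of these. We read the operator as a risk level minus the probability of missing a threshold. Existence then follows by conditioning on the first transition, and uniqueness by shifting one distribution function against another. The proof gives the same contraction factor and also covers unbounded rewards.

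## 1 Introduction

Risk-averse reinforcement learning (RL) often evaluates a policy by a quantile of its return, also called VaR. The optimal quantile can be computed by dynamic programming once the risk level is added to the state (Li et al., 2022; Hau et al., 2023; 2025). Luo and Delage (2026) built on this fact to define an operator on state values that can be estimated from sampled transitions. Their Propositions 3.1 and 3.2, which together we take as their main theorem, give its contraction property and identify its fixed point.

Almost all of the difficulty lies in the fixed point. The return is a mixture over first transitions, and a quantile of a mixture depends on the component quantiles through an optimization problem. The existing proof carries this problem through a dynamic program and then translates the outcome into a statement about the quantile regression loss.

We work with distribution functions instead, since they mix linearly. This brings two savings. 1) The unsmoothed operator is already a difference of two probabilities, so nothing has to be translated. 2) Distribution functions are bounded, so two fixed points can be compared directly over the infinite horizon, even when their values are unbounded.

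The fixed-point statement thereby reduces to two short lemmas, and the contraction takes one chain of inequalities. All proofs are in Appendix A. They invoke no result from the cited literature.

## 2 Background

### 2.1 Quantiles and Distribution Functions

Throughout, a tilde indicates a random variable, and $\tilde u$ is uniform on $(0,1)$ and independent of everything else. For $\alpha\in(0,1)$, a number $z$ is an $\alpha$-quantile of $\tilde x$ if $\mathbb P[\tilde x<z]\le\alpha\le\mathbb P[\tilde x\le z]$. The largest one is $\mathrm{VaR}_\alpha[\tilde x]:=\max\{z:\mathbb P[\tilde x<z]\le\alpha\}$. Hence

$$
\mathrm{VaR}_\alpha[\tilde x]\ge z\iff \mathbb P[\tilde x<z]\le\alpha,
\qquad\text{and so}\qquad
\mathbb P\big[\mathrm{VaR}_{\tilde u}[\tilde x]<z\big]=\mathbb P[\tilde x<z].
\tag{1}
$$

### 2.2 The VaR Bellman Operator

Consider a Markov decision process with states $\mathcal S$, actions $\mathcal A$ and discount factor $\gamma\in(0,1)$. Action $a$ in state $s$ produces a reward $\tilde r=\tilde r(s,a)$ and a next state $\tilde s'$, whose joint law depends only on $(s,a)$. We write $\mathbb P_{s,a}$ and $\mathbb E_{s,a}$ for this transition. A policy $\pi\in\Pi_{\mathcal{HD}}$ is a measurable rule that may use all states, actions and rewards seen so far. Its law from initial state $s$ is $\mathbb P^\pi_s$. The return and the optimal quantile value are

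$$
\tilde g:=\sum_{t\ge0}\gamma^t\tilde r_t,
\qquad
v^*(s,\alpha):=\sup_{\pi\in\Pi_{\mathcal{HD}}}\mathrm{VaR}^\pi_\alpha[\tilde g\mid \tilde s_0=s].
$$

Clearly $v^*$ is non-decreasing in $\alpha$. For measurable $v:\mathcal S\times(0,1)\to\mathbb R$ and a step size $\eta>0$, the operator of Luo and Delage is

$$
\mathcal T^*_{\epsilon,\kappa}v(s,\alpha):=v(s,\alpha)+\eta\max_a\mathbb E_{s,a}\big[\partial l^\kappa_{\epsilon,\alpha}(\tilde\delta_v)\big],
\qquad
\tilde\delta_v:=\tilde r+\gamma v(\tilde s',\tilde u)-v(s,\alpha).
\tag{2}
$$

In the unsmoothed case $\epsilon=\kappa=0$, one takes $\partial l^0_{0,\alpha}(\delta):=\alpha-\mathbb I\{\delta<0\}$. In the smoothed case $\epsilon\in(0,\frac12)$, $\kappa\in(0,1]$, let $\bar\alpha$ be $\alpha$ clipped to $[\epsilon,1-\epsilon]$. Then $\partial l^\kappa_{\epsilon,\alpha}$ is the continuous piecewise linear function that vanishes at $0$, has breakpoints $-\kappa,0,\kappa$, and has the successive slopes

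$$
(1-\bar\alpha)\kappa,\quad \frac{1-\bar\alpha}{\kappa},\quad \frac{\bar\alpha}{\kappa},\quad \bar\alpha\kappa,
\qquad\text{all of which lie in }[\epsilon\kappa,1/\kappa].
\tag{3}
$$

For the fixed-point statement we spell out the setting.

**Assumption 2.1.** One of the following holds.

1. $\mathcal S$ is countable, $\mathcal A$ is finite, and $\sup_{s,a}\mathbb E|\tilde r(s,a)|<\infty$.
2. $\mathcal S$ and $\mathcal A$ are arbitrary measurable spaces, and the problem is well posed with its maxima attained. That is, $\tilde g$ converges almost surely under every policy, $v^*$ is finite and measurable, the maximum in Eq. 2 is attained, and for each $\alpha$ some policy attains $v^*(s,\alpha)$ from every $s$.

The first case contains the finite state and action spaces to which the existing derivation is confined, and it does not assume that an optimal policy exists. The second case covers general spaces, where Luo and Delage presuppose attainment by defining $v^*$ as a maximum.

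**Assumption 2.2.** For each $(s,a)$, the variable $\tilde r(s,a)+\gamma v^*(\tilde s',\tilde u)$ has no atoms and has a unique $\alpha$-quantile for every $\alpha\in(0,1)$.

Luo and Delage assume a density and unique quantiles (their Section 2.1 and Appendix A.4), which implies Assumption 2.2. Independent additive Gaussian noise in the rewards is sufficient.

**Limitations of the existing proof.** The only proof we know of the fixed-point statement has four stages.

1. The VaR of a finite mixture is written as a max-min problem over allocations of the risk level (Hau et al., 2025, Lemma B.4, building on Li et al., 2022 and Hau et al., 2023).
2. This yields a nested Bellman equation for finite-horizon action values (Hau et al., 2025, Theorem 3.2). Luo and Delage extend it to random rewards by a chain of ten equalities (their Appendix A.2).
3. An auxiliary contraction on action values sends the horizon to infinity (their Appendix A.1).
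4. Elicitability, with convexity and differentiability of the expected quantile loss, transfers existence and uniqueness to Eq. 2 (their Appendix A.4).

The stages also work under different hypotheses. Stage 2 is written for finitely supported rewards, stage 3 needs bounded values, and stage 4 needs a density.

### 2.3 Threshold Probabilities in RL

Minimizing $\mathbb P^\pi_s[\tilde g<z]$ is a classical problem. Its optimality equation, in which the threshold $z$ becomes $(z-r)/\gamma$ after reward $r$, was studied by White (1993), Wu and Lin (1999), and Ohtsubo and Toyonaga (2002). Gilbert et al. (2017) and Xia and Pan (2025) optimize a quantile by solving a sequence of threshold problems, and these are the works closest in spirit to ours. For a fixed policy, Gerstenberg et al. (2022) study uniqueness for the distributional Bellman equation with unbounded rewards.

The threshold equation and its duality with quantiles are therefore known. What we add is the observation that every fixed point of the unsmoothed operator directly solves this equation, together with the resulting proof.

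## 3 From Quantile Values to Threshold Probabilities

### 3.1 The Main Result

We keep the numbering of Luo and Delage for the two parts of their theorem.

**Proposition 3.1.** *Let $\epsilon\in(0,\frac12)$, $\kappa\in(0,1]$ and $\eta\in(0,\kappa]$. For all $v,w$ at which Eq. 2 is defined,*

$$
\|\mathcal T^*_{\epsilon,\kappa}v-\mathcal T^*_{\epsilon,\kappa}w\|_\infty\le\big(1-\eta\epsilon\kappa(1-\gamma)\big)\|v-w\|_\infty .
$$

Call two measurable real-valued functions $v,w$ on $\mathcal S\times(0,1)$ *comparable* if

$$
\lim_{c\to\infty}\ \sup_s\ \mathbb P\big[|v(s,\tilde u)-w(s,\tilde u)|>c\big]=0 .
\tag{4}
$$

When $\mathcal S$ is finite, any two such functions are comparable. For general $\mathcal S$, Eq. 4 holds whenever $\|v-w\|_\infty<\infty$, which is the case that the existing sup-norm argument treats.

**Proposition 3.2.** *Under Assumptions 2.1 and 2.2, and for any $\eta>0$, $v^*$ is a fixed point of $\mathcal T^*_{0,0}$. Every fixed point comparable to $v^*$ equals $v^*$ at every $(s,\alpha)$. In particular, for finite $\mathcal S$ there is no other measurable fixed point.*

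**Remark.** A competing fixed point is not assumed to be monotone, continuous or integrable in $\alpha$. The restrictions on $\gamma$ and $\alpha$ are forced by the statements. If $\gamma=1$, the operator commutes with adding constants, so contraction and uniqueness both fail. In the unsmoothed case, $\mathrm{VaR}_1=+\infty$, and the value of a fixed point at $\alpha=0$ could be lowered freely. Proposition 3.1 and its proof hold unchanged for $\alpha\in[0,1]$.

Proposition 3.1 follows from the monotonicity and discounting test of Blackwell (1965). We use the same slope bounds as Luo and Delage, so the gain here is only in length. Contractions built from transformed temporal differences go back to Mihatsch and Neuneier (2002); see also Shen et al. (2014).

### 3.2 Reducing to Distribution Functions

For Proposition 3.2, define

$$
F_v(s,z):=\mathbb P[v(s,\tilde u)<z]
$$

and

$$
H_v(s,z):=\inf_a\mathbb P_{s,a}\big[\tilde r+\gamma v(\tilde s',\tilde u)<z\big]
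=\inf_a\mathbb E_{s,a}\Big[F_v\Big(\tilde s',\frac{z-\tilde r}{\gamma}\Big)\Big].
\tag{5}
$$

Both are non-decreasing in $z$, and $F_v$ is left-continuous in $z$. The unsmoothed operator adds $\eta\big(\alpha-H_v(s,v(s,\alpha))\big)$ to $v(s,\alpha)$. Thus $v$ is a fixed point exactly when

$$
H_v\big(s,v(s,\alpha)\big)=\alpha\qquad\text{for all }(s,\alpha).
\tag{6}
$$

Write $F^*:=F_{v^*}$ and $H^*:=H_{v^*}$. The first lemma gives existence. It says that no policy misses the threshold $z$ with probability below $H^*(s,z)$, and that this bound can nearly be met.

**Lemma 3.3.** *Under Assumption 2.1, for all $s$, $z$ and $\alpha$:*

*(a) $\mathbb P^\pi_s[\tilde g<z]\ge H^*(s,z)$ for every policy $\pi$;*

*(b) if $H^*(s,z)<\alpha$, then $v^*(s,\alpha)\ge z$.*

The policy in part (b) converts the remaining threshold into a risk level. This idea comes from the execution rule of Hau et al. (2025), which we apply only once, after the first transition.

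The second lemma gives uniqueness. Eq. 6 says that $H_v(s,\cdot)$ inverts $v(s,\cdot)$, which forces the threshold equation $F_v=H_v$. Each use of that equation shrinks a horizontal shift between two solutions by the factor $\gamma$.

**Lemma 3.4.** *If $v$ and $w$ are comparable fixed points of $\mathcal T^*_{0,0}$, then $F_v=F_w$.*

## 4 Examples

The first example shows a case that the new proof adds. The other two show that the conditions for uniqueness cannot be dropped. Each has a single action.

### 4.1 Gaussian Rewards

Take one state and $\mathcal N(0,1)$ rewards, and let $\Phi$ be the normal distribution function. Then $v^*(\alpha)=\Phi^{-1}(\alpha)/\sqrt{1-\gamma^2}$. The horizon-$T$ value is $\sqrt{1-\gamma^{2T}}\,v^*(\alpha)$, which lies at infinite sup-distance from $v^*$ for every $T$. The sup-norm limit of stage 3 is therefore unavailable, while Proposition 3.2 applies.

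### 4.2 Rewards with a Gap

Take one state, $\gamma=\frac14$, and rewards uniform on $[0,1]\cup[3,4]$. The return has a density, and it lies in $[0,\frac73]$ or in $[3,\frac{16}3]$, each with probability $\frac12$. Replacing $v^*(\frac12)$ by any number in $[\frac73,3]$ preserves Eq. 6. So a density alone does not give uniqueness.

### 4.3 An Infinite Chain

Take $\mathcal S=\{0,1,2,\dots\}$, transitions $s\to s+1$, and $\mathcal N(0,1)$ rewards. The function $v^*(s,\alpha)+\gamma^{-s}$ has the same temporal differences as $v^*$, so it is also a fixed point. Infinite state spaces thus require some growth condition, such as Eq. 4.

## 5 Conclusion and Future Work

We have reproved the contraction and fixed-point properties of the VaR Bellman operator from the definitions. Once the fixed-point condition is written as Eq. 6, one conditioning step and one comparison of distribution functions replace the four stages of the existing proof.

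**Limitations and future work.** We have not revisited the results of Luo and Delage on policy gradients and Markovian policies. Their question of whether the Markovian updates converge from an arbitrary start is also untouched. It would be interesting to see whether threshold probabilities help there.

## A Proofs

We first record what Assumption 2.1 provides. The function $v^*$ is finite and measurable, and for every $\beta\in(0,1)$ and $h>0$ there is a policy $\pi_{\beta,h}$ with

$$
\mathbb P_s^{\pi_{\beta,h}}\big[\tilde g<v^*(s,\beta)-h\big]\le\beta\qquad\text{for all }s.
\tag{7}
$$

In case 2 this is immediate from Eq. 1, even with $h=0$. In case 1, let $C:=\sup_{s,a}\mathbb E|\tilde r(s,a)|/(1-\gamma)$. The return converges absolutely almost surely and $\mathbb E^\pi_s|\tilde g|\le C$, so Markov's inequality gives $-C/\alpha\le v^*(s,\alpha)\le C/(1-\alpha)$. Monotonicity in $\alpha$ gives measurability. For Eq. 7, choose an $h$-optimal policy for each of the countably many initial states.

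### A.1 Proof of Proposition 3.1

By Eq. 3 and $\eta\le\kappa$, the expression $x+\eta\,\partial l^\kappa_{\epsilon,\alpha}(y-x)$ is non-decreasing in both $x$ and $y$. Taking $x=v(s,\alpha)$ and $y=\tilde r+\gamma v(\tilde s',\tilde u)$ shows that $\mathcal T^*_{\epsilon,\kappa}$ preserves the pointwise order. Let $c:=\|v-w\|_\infty$, which we may assume finite. Since all slopes in Eq. 3 are at least $\epsilon\kappa$, at every $(s,\alpha)$ we have

$$
\begin{aligned}
\mathcal T^*_{\epsilon,\kappa}v\le\mathcal T^*_{\epsilon,\kappa}(w+c)
&=w+c+\eta\max_a\mathbb E_{s,a}\big[\partial l^\kappa_{\epsilon,\alpha}\big(\tilde\delta_w-(1-\gamma)c\big)\big]\\
&\le\mathcal T^*_{\epsilon,\kappa}w+c-\eta\epsilon\kappa(1-\gamma)c .
\end{aligned}
$$

Exchanging $v$ and $w$ completes the proof. $\square$

### A.2 Proof of Lemma 3.3

Write $\tilde g=\tilde r+\gamma\tilde g_1$, where $\tilde g_1$ is the return after the first transition, and put $\tilde y:=(z-\tilde r)/\gamma$.

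(a) From any state $s'$, the VaR of any policy is at most $v^*(s',\cdot)$ at every level. By Eq. 1, its return therefore falls below any $y$ with probability at least $F^*(s',y)$. Given the first transition, the remainder of $\pi$ is a policy started at $\tilde s'$. Hence

$$
\mathbb P^\pi_s[\tilde g<z]=\mathbb P^\pi_s[\tilde g_1<\tilde y]\ge\mathbb E^\pi_s\big[F^*(\tilde s',\tilde y)\big]\ge H^*(s,z).
$$

(b) By Eq. 5, some action $a$ satisfies $\mathbb E_{s,a}[F^*(\tilde s',\tilde y)]+h\le\alpha$ for all small $h>0$. Play $a$, observe $(\tilde r,\tilde s')$, and let $\tilde\beta$ be the least multiple of $h$ strictly above $F^*(\tilde s',\tilde y)$. Continue with $\pi_{\tilde\beta,h}$ if $\tilde\beta<1$, and with any fixed policy otherwise. This defines a measurable policy because $\tilde\beta$ takes finitely many values.

If $\tilde\beta<1$, then $v^*(\tilde s',\tilde\beta)\ge\tilde y$, since otherwise monotonicity of $v^*(\tilde s',\cdot)$ would give $F^*(\tilde s',\tilde y)\ge\tilde\beta$. By Eq. 7, the conditional probability of $\tilde g_1<\tilde y-h$ given the first transition is then at most $\tilde\beta$. The same bound is trivial if $\tilde\beta\ge1$. Averaging,

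$$
\mathbb P[\tilde g<z-\gamma h]\le\mathbb E_{s,a}[\tilde\beta]\le\mathbb E_{s,a}[F^*(\tilde s',\tilde y)]+h\le\alpha .
$$

By Eq. 1, $v^*(s,\alpha)\ge z-\gamma h$. Let $h\downarrow0$. $\square$

### A.3 Proof of Lemma 3.4

Since $H_v(s,\cdot)$ is non-decreasing, Eq. 6 gives

$$
\{\tilde u<H_v(s,z)\}\subseteq\{v(s,\tilde u)<z\}\subseteq\{\tilde u\le H_v(s,z)\}.
$$

Taking probabilities yields $F_v=H_v$, and likewise $F_w=H_w$. For $c>0$, set

$$
d(c):=\sup_{s,z}\big[F_v(s,z-c)-F_w(s,z)\big].
$$

The bracket is at most $\mathbb P[v(s,\tilde u)<z-c,\ w(s,\tilde u)\ge z]$, so $\limsup_{c\to\infty}d(c)\le0$ by Eq. 4. Moreover, by Eq. 5,

$$
F_v(s,z-\gamma c)=\inf_a\mathbb E_{s,a}\Big[F_v\Big(\tilde s',\frac{z-\tilde r}\gamma-c\Big)\Big]\le H_w(s,z)+d(c)=F_w(s,z)+d(c).
$$

Thus $d(\gamma c)\le d(c)$. Iterating gives $d(c)\le d(c/\gamma^n)$ for all $n$, so $d(c)\le0$ for every $c>0$. Letting $c\downarrow0$ and using left-continuity, we obtain $F_v\le F_w$. The reverse inequality follows by symmetry. $\square$

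### A.4 Proof of Proposition 3.2

Fix $(s,\alpha)$ and write $x:=v^*(s,\alpha)$. Let $p_a(z):=\mathbb P_{s,a}[\tilde r+\gamma v^*(\tilde s',\tilde u)<z]$, so that $H^*(s,\cdot)=\inf_ap_a$. Each $p_a$ is continuous by Assumption 2.2.

**Existence.** If $H^*(s,x)<\alpha$, then $p_a(z)<\alpha$ for some $a$ and some $z>x$, contradicting Lemma 3.3(b). In the other direction, Lemma 3.3(a) and Eq. 7 give $H^*(s,x-h)\le\alpha$ for every $h>0$. In case 1 of Assumption 2.1, $H^*(s,\cdot)$ is a minimum of finitely many continuous functions, so we may let $h\downarrow0$. In case 2 we may take $h=0$ directly. Hence $H^*(s,x)=\alpha$, which is Eq. 6 for $v^*$.

**Uniqueness.** Let $v$ be a fixed point comparable to $v^*$. Lemma 3.4 gives $F_v=F^*$, so each $p_a$ is unchanged when $v$ replaces $v^*$. By Eq. 6, both $v(s,\alpha)$ and $x$ solve $\min_ap_a(z)=\alpha$, where the minimum is attained because the maximum in Eq. 2 is. Suppose these two solutions are $z_1<z_2$, and let $a$ attain the minimum at $z_2$. Then

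$$
\alpha\le p_a(z_1)\le p_a(z_2)=\alpha .
$$

Both $z_1$ and $z_2$ are thus $\alpha$-quantiles of $\tilde r(s,a)+\gamma v^*(\tilde s',\tilde u)$, contrary to Assumption 2.2. Therefore $v(s,\alpha)=v^*(s,\alpha)$. $\square$
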